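\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,indentfirst}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\begin{center}
{\large\bfseries A Short Proof of the HeteroPCA Convergence Rate\\[2pt]
for High-Dimensional Time Series}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
\noindent\textit{Abstract:} The loading space of a time-series factor model
can be estimated by applying HeteroPCA to a matrix that pools contemporaneous
and lagged covariances. Zhao and Chen (2026) derived the convergence rate of
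this estimator from the iteration analysis of Zhang, Cai and Wu and a
perturbation theorem for invariant subspaces. We give a short, self-contained
proof that uses neither result. One algebraic identity shows that, for any
rank-$r$ matrix near the signal, restricting its error to the corrupted
entries reduces the spectral norm by a factor of at least four. Geometric
convergence follows without tracking eigenvectors, and Weyl's inequality is
the only perturbation result required. The proof covers the full theorem,
including non-diagonal noise, under slightly weaker conditions and with an
explicit incoherence constant.
\end{quotation}

\section{Introduction}

Large panels of time series in economics, finance and the sciences are often
driven by a few common components. Factor models describe this structure, and
they can be fitted from either the contemporaneous covariance \citep{BN02} or
the lagged autocovariances \citep{LYB11,LY12}. We work with the model
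\begin{equation}\label{model}
\bm y_t=\bm A\bm x_t+\bm\epsilon_t,\qquad t=1,\ldots,n,
\end{equation}
in which $\bm y_t\in\mathbb R^p$ is observed, $\bm x_t\in\mathbb R^r$ is
latent, and $\bm\epsilon_t$ is white noise. The target is the column space
$\mathcal M(\bm A)$ of the loading matrix.

Heteroskedastic noise biases the contemporaneous covariance. The HeteroPCA
algorithm of \citet{ZCW22} removes the bias by repeatedly replacing the
affected entries with those of a rank-$r$ approximation. Later work has
addressed entrywise errors and inference \citep{ALP22,YCF24}, ill-conditioned
signals \citep{ZC25}, and a convex relaxation \citep{LS24}. \citet{ZC26} run
the algorithm on a matrix containing both contemporaneous and lagged
information. Their main result, Theorem~2 of that paper, bounds the
loading-space error by
$O_p(\min\{p^{\delta},p^{1+\delta_0-\delta}\}\,n^{-1/2})$, where $\delta$ and
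$\delta_0$ index the lagged and contemporaneous factor strengths.

The difficult part of that result is the convergence of the iteration.
\citet{ZC26} take it from inside the proof of the general robust $\sin\Theta$
theorem of \citet[Theorem~7]{ZCW22}, which is the closest predecessor of our
argument. That proof splits the error of the imputed matrix into four terms,
and bounds them with a lemma on masked projections and perturbation estimates
for the eigenspace of each iterate. \citet{ZC26} then apply an
invariant-subspace theorem \citep[Lemma~3]{LYB11}, identify the resulting
subspace as the leading one, and renormalize its basis.

In this paper, we follow the error of the rank-$r$ approximation instead. Let
$\bm L$ be the signal matrix, $\bm P$ the orthogonal projector onto its column
space, and $\bm P^\perp=\bm I-\bm P$. For any matrix $\bm X$ with
pseudoinverse $\bm X^+$, the error $\bm H=\bm X-\bm L$ satisfies
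\begin{equation}\label{identity}
\bm H=\bm H\bm P+\bm P\bm H\bm P^\perp
      +\bm P^\perp\bm H\bm X^{+}\bm H\bm P^\perp .
\end{equation}
The first two terms contain the incoherent factor $\bm P$, so they are small
on a sparse set of entries. The third is quadratic in $\bm H$ when $\bm X$ has
rank $r$ and is near $\bm L$. This simplifies the proof in three ways. First,
the contraction holds for every such $\bm X$, so the eigenspaces of the
intermediate iterates never appear. Second, one application of the
Cauchy--Schwarz inequality controls both the linear terms and the
initialization. Third, the final approximation has its columns in the
estimated space, so the loading error follows from it directly, with no
subspace perturbation theorem.

The individual ingredients have precedents. The plan of bounding the initial
error and then halving it by induction is that of \citet{ZCW22}.
Identity~\eqref{identity} is a form of the tangent--normal decomposition used
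in low-rank recovery. The interplay between the tangent space and sparse
supports appears in \citet{CSPW11}, and the second-order size of the normal
part is used by \citet{WCCL16}. \citet{VCR22} obtain a linear-plus-quadratic
recursion for the same iteration in noiseless matrix completion, through a
Frobenius-norm expansion of the truncated SVD. That truncation at most doubles
an error is a standard device for hard thresholding \citep{BD09}, and our
masking inequality is a case of a classical Hadamard-product bound
\citep[Section~5.5]{HJ91}. The sampling and signal-strength calculations are
condensed from \citet{ZC26} and are proved here in full. Our contribution is
the shorter route to their theorem.

Section~\ref{sec:method} fixes notation and defines the estimator.
Section~\ref{sec:theory} states the results and checks that they contain those
of \citet{ZC26}. Section~\ref{sec:discussion} offers concluding remarks, and
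the complete proofs follow in Section~\ref{sec:proofs}.

\section{Methodology}\label{sec:method}

\subsection{Notation and Preliminaries}

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the
Frobenius norm, $\sigma_j$ for the $j$th largest singular value, and $e_j$ for
the $j$th coordinate vector. The set of $p\times r$ matrices with orthonormal
columns is $\bm O_{p,r}$. Given $\bm A\in\bm O_{p,r}$, put
\[
\bm P=\bm A\bm A^\top,\qquad
\mu=\max_j\|\bm Pe_j\|^2,\qquad
d(\bm U)=\min_{\bm R\in\bm O_{r,r}}\|\bm U\bm R-\bm A\|
\quad(\bm U\in\bm O_{p,r}).
\]
The usual incoherence constant is $I(\bm A)=p\mu/r$. Since
$\bm U\bm U^\top-\bm P=(\bm U\bm R-\bm A)(\bm U\bm R)^\top
+\bm A(\bm U\bm R-\bm A)^\top$, we have
\begin{equation}\label{projector}
\|\bm U\bm U^\top-\bm A\bm A^\top\|\le 2d(\bm U).
\end{equation}

Let $\mathcal G\subseteq\{1,\ldots,p\}^2$ be a known nonempty set of corrupted
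positions. It is called $b$-sparse if it meets every row and every column in
at most $b$ positions. The mask $G(\bm H)$ keeps the entries of $\bm H$ in
$\mathcal G$ and sets the others to zero, and $\Gamma(\bm H)=\bm H-G(\bm H)$.
Define
\[
\eta=\sup\{\|G(\bm H)\|:\ \|\bm H\|\le1,\ \rank(\bm H)\le2r\}.
\]
Taking $\bm H=e_ae_j^\top$ with $(a,j)\in\mathcal G$ gives $\eta\ge1$, and
$\|G(\bm H)\|\le\|\bm H\|_F$ gives $\eta\le\sqrt{2r}$.

\subsection{Models and Estimation Approach}

The structural assumptions are the following.

\begin{condition}\label{c:model}
In \eqref{model}, $\bm A\in\bm O_{p,r}$, the process $\bm x_t$ is weakly
stationary, $\bm\epsilon_t$ is white noise with covariance
$\bm\Sigma_\epsilon$, and $\Cov(\bm x_t,\bm\epsilon_{t+k})=0$ for all $k\ge0$.
\end{condition}

\begin{condition}\label{c:mask}
The set $\mathcal G$ is nonempty, symmetric and $b$-sparse, and
$\Gamma(\bm\Sigma_\epsilon)=0$.
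\end{condition}

Let $\bm\Sigma_y(k)=\Cov(\bm y_{t+k},\bm y_t)$,
$\bm\Sigma_x(k)=\Cov(\bm x_{t+k},\bm x_t)$ and
$\bm\Sigma_{x\epsilon}(k)=\Cov(\bm x_{t+k},\bm\epsilon_t)$. For a fixed
$k_0\ge1$, set
\[
\bm M=\sum_{k=1}^{k_0}\bm\Sigma_y(k)\bm\Sigma_y(k)^\top,\qquad
\bm M^*=\bm\Sigma_y(0)+\bm M,\qquad
\bm L=\bm M^*-\bm\Sigma_\epsilon,\qquad g=\sigma_r(\bm L).
\]
The signal $\bm L$ is denoted by $\bm M_0^*$ in \citet{ZC26}.
Condition~\ref{c:model} gives
$\bm\Sigma_y(0)=\bm A\bm\Sigma_x(0)\bm A^\top+\bm\Sigma_\epsilon$ and, for
$k\ge1$, $\bm\Sigma_y(k)=\bm A\bm B_k$ with
$\bm B_k=\bm\Sigma_x(k)\bm A^\top+\bm\Sigma_{x\epsilon}(k)$. Therefore
\begin{equation}\label{signal}
\bm L=\bm A\Big\{\bm\Sigma_x(0)+\sum_{k=1}^{k_0}\bm B_k\bm B_k^\top\Big\}
\bm A^\top=\bm P\bm L\bm P .
\end{equation}

With $\bar{\bm y}$ the sample mean, let
$\widehat{\bm\Sigma}_y(k)=(n-k)^{-1}\sum_{t=1}^{n-k}
(\bm y_{t+k}-\bar{\bm y})(\bm y_t-\bar{\bm y})^\top$ and
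\[
\widehat{\bm M}^*=\widehat{\bm\Sigma}_y(0)
+\sum_{k=1}^{k_0}\widehat{\bm\Sigma}_y(k)\widehat{\bm\Sigma}_y(k)^\top,
\qquad
\tau=\|\Gamma(\widehat{\bm M}^*-\bm L)\|.
\]

\begin{definition}[$\widehat{\bm A}_{GH}$]\label{def}
Set $\bm X_{-1}=0$. For $i=0,1,\ldots,T$, form the symmetric matrix
\[
\bm N_i=\Gamma(\widehat{\bm M}^*)+G(\bm X_{i-1}).
\]
Let $\bm U_i\in\bm O_{p,r}$ consist of eigenvectors of $\bm N_i$ for its $r$
eigenvalues of largest absolute value, with ties broken arbitrarily, and let
$\bm X_i=\bm U_i\bm U_i^\top\bm N_i$. The estimator is
$\widehat{\bm A}_{GH}=\bm U_T$.
\end{definition}

This is Generalized HeteroPCA, Algorithm~2 of \citet{ZC26}, run with the true
rank. When $\mathcal G$ is the diagonal it is ordinary HeteroPCA, and we write
$\widehat{\bm A}_H$ for the output.

\section{Theory}\label{sec:theory}

We treat fixed $p$ first and diverging $p$ afterwards. Both cases use a
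dependence condition and an incoherence condition. Let
$\bm z_t=\bm y_t-E\bm y_t$. The mixing coefficient $\psi_p(h)$ is the least
number such that
\begin{equation}\label{psi}
|\Pr(F\cap F')-\Pr(F)\Pr(F')|\le\psi_p(h)\Pr(F)\Pr(F')
\end{equation}
for all $F\in\sigma(\bm y_t:t\le0)$ and $F'\in\sigma(\bm y_t:t\ge h)$.

\begin{condition}\label{c:mix}
The process $\bm y_t$ is strictly stationary. For a constant $C\ge1$ not
depending on $n$ or $p$, $\max_aE z_{t,a}^4\le C$ and
$\sum_{h\ge1}\psi_p(h)\le C$.
\end{condition}

\begin{condition}\label{c:inc}
$\eta b\mu\|\bm L\|\le g/100$.
\end{condition}

\begin{theorem}\label{thm:fixed}
Suppose Conditions~\ref{c:model}--\ref{c:inc} hold for a fixed population
model with $\rank(\bm M)=r$, and let $2^{-T}/\eta=O(n^{-1/2})$. Then
$d(\widehat{\bm A}_{GH})$ and
$\|\widehat{\bm A}_{GH}\widehat{\bm A}_{GH}^\top-\bm A\bm A^\top\|$ are
$O_p(n^{-1/2})$. The second bound persists if the algorithm uses an estimated
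rank $\hat r$ with $\Pr(\hat r=r)\to1$.
\end{theorem}

For diverging $p$, the strength of the factors must be specified.

\begin{condition}\label{c:strength}
There are $0\le\delta_0\le\delta\le1$ such that all $r$ eigenvalues of
$\bm\Sigma_x(0)$ are of exact order $p^{1-\delta_0}$ and, for
$1\le k\le k_0$, all $r$ singular values of $\bm\Sigma_x(k)$ are of exact
order $p^{1-\delta}$ and $\|\bm\Sigma_{x\epsilon}(k)\|=o(p^{1-\delta})$.
\end{condition}

\begin{theorem}\label{thm:main}
Suppose Conditions~\ref{c:model}--\ref{c:strength} hold as $n,p\to\infty$ with
$r$ and $k_0$ fixed. Put $q_p=\max\{p^{2-2\delta},p^{1-\delta_0}\}$ and
\[
\rho_{n,p}=p^{2-\delta}n^{-1/2}/q_p
=\min\{p^\delta n^{-1/2},\,p^{1+\delta_0-\delta}n^{-1/2}\}.
\]
If $p^\delta n^{-1/2}=O(1)$, $\rho_{n,p}\to0$ and
$2^{-T}/\eta=O(\rho_{n,p})$, then
\[
\min_{\bm R\in\bm O_{r,r}}\|\widehat{\bm A}_{GH}\bm R-\bm A\|=O_p(\rho_{n,p}),
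\qquad
\|\widehat{\bm A}_{GH}\widehat{\bm A}_{GH}^\top-\bm A\bm A^\top\|
=O_p(\rho_{n,p}).
\]
\end{theorem}

These statements contain Theorems~1 and~2 of \citet{ZC26}. The estimator,
growth restrictions, iteration counts and conclusions are the same, and $b$
may grow with $p$. Our Condition~\ref{c:model} follows from their Conditions~2
and~3, and our Condition~\ref{c:strength} restates their Conditions~7 and~8.
Condition~\ref{c:mask} collects their assumptions on $\mathcal G$, since
$\eta>0$ means that $\mathcal G$ is nonempty. Condition~\ref{c:mix} follows
from their Condition~4, together with their Condition~9 when $p$ diverges,
because $\sum_h\psi_p(h)\le\{\sum_hh\psi_p(h)^{1/2}\}^2$. Finally, the
population part of their Condition~6 reads
\[
\frac{I(\bm A)\|\bm L\|}{g}\le\frac{cp}{\eta br(b\wedge r)},
\qquad\text{that is,}\qquad
(b\wedge r)\,\eta b\mu\|\bm L\|\le cg,
\]
for a sufficiently small constant $c$. Condition~\ref{c:inc} shows that
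$c=1/100$ suffices and that the factor $b\wedge r$ can be dropped. We do not
need the distinct eigenvalues in their Condition~5 or the sample perturbation
assumption in their Condition~6.

The diagonal case, their Corollary~3, is an immediate consequence.

\begin{corollary}\label{cor}
Suppose $\bm\Sigma_\epsilon$ is diagonal, Conditions~\ref{c:model},
\ref{c:mix} and~\ref{c:strength} hold with $r$ and $k_0$ fixed, and
$I(\bm A)\|\bm L\|/g\le p/(100r)$. If $p^\delta n^{-1/2}=O(1)$,
$\rho_{n,p}\to0$ and $2^{-T}=O(\rho_{n,p})$, then both conclusions of
Theorem~\ref{thm:main} hold for $\widehat{\bm A}_H$.
\end{corollary}

\section{Discussion}\label{sec:discussion}

The convergence argument uses two properties of $\bm X_i$: its rank is at most
$r$, and it is at least as close to $\bm N_i$ as the signal is. The resulting
bound, Lemma~\ref{lem:iteration}, is deterministic, has absolute constants,
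and holds for every symmetric input. To treat another dependence structure, or
another weighting of the lags, it therefore suffices to check
Condition~\ref{c:inc} and bound the ratio $\tau/g$. As in \citet{ZC26}, the
rates are upper bounds, and we do not address their optimality.

\section*{Supplementary Material}

Section~\ref{sec:proofs}, which follows the references, proves all the results
above.

{\small
\begin{thebibliography}{99}
\setlength{\itemsep}{1pt}

\bibitem[Agterberg et~al.(2022)]{ALP22}
Agterberg, J., Lubberts, Z. and Priebe, C.~E. (2022). Entrywise estimation of
singular vectors of low-rank matrices with heteroskedasticity and dependence.
\emph{IEEE Trans. Inform. Theory} \textbf{68}, 4618--4650.

\bibitem[Bai and Ng(2002)]{BN02}
Bai, J. and Ng, S. (2002). Determining the number of factors in approximate
factor models. \emph{Econometrica} \textbf{70}, 191--221.

\bibitem[Blumensath and Davies(2009)]{BD09}
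Blumensath, T. and Davies, M.~E. (2009). Iterative hard thresholding for
compressed sensing. \emph{Appl. Comput. Harmon. Anal.} \textbf{27}, 265--274.

\bibitem[Chandrasekaran et~al.(2011)]{CSPW11}
Chandrasekaran, V., Sanghavi, S., Parrilo, P.~A. and Willsky, A.~S. (2011).
Rank-sparsity incoherence for matrix decomposition. \emph{SIAM J. Optim.}
\textbf{21}, 572--596.

\bibitem[Horn and Johnson(1991)]{HJ91}
Horn, R.~A. and Johnson, C.~R. (1991). \emph{Topics in Matrix Analysis}.
Cambridge University Press.

\bibitem[Lam and Yao(2012)]{LY12}
Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series:
inference for the number of factors. \emph{Ann. Statist.} \textbf{40},
694--726.

\bibitem[Lam et~al.(2011)]{LYB11}
Lam, C., Yao, Q. and Bathia, N. (2011). Estimation of latent factors for
high-dimensional time series. \emph{Biometrika} \textbf{98}, 901--918.

\bibitem[Li and Shkolnik(2024)]{LS24}
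Li, C.~Y. and Shkolnik, A. (2024). On minimum trace factor analysis: an old
song sung to a new tune. arXiv:2402.02459.

\bibitem[Vu et~al.(2022)]{VCR22}
Vu, T., Chunikhina, E. and Raich, R. (2022). On asymptotic linear convergence
rate of iterative hard thresholding for matrix completion. arXiv:2112.14733.

\bibitem[Wei et~al.(2016)]{WCCL16}
Wei, K., Cai, J.-F., Chan, T.~F. and Leung, S. (2016). Guarantees of
Riemannian optimization for low rank matrix recovery. \emph{SIAM J. Matrix
Anal. Appl.} \textbf{37}, 1198--1222.

\bibitem[Yan et~al.(2024)]{YCF24}
Yan, Y., Chen, Y. and Fan, J. (2024). Inference for heteroskedastic PCA with
missing data. \emph{Ann. Statist.} \textbf{52}, 729--756.

\bibitem[Zhang et~al.(2022)]{ZCW22}
Zhang, A.~R., Cai, T.~T. and Wu, Y. (2022). Heteroskedastic PCA: algorithm,
optimality, and applications. \emph{Ann. Statist.} \textbf{50}, 53--80.

\bibitem[Zhao and Chen(2026)]{ZC26}
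Zhao, D. and Chen, J. (2026). Factor model estimation for high-dimensional
time series with heteroskedastic noise. arXiv:2610.00766.

\bibitem[Zhou and Chen(2025)]{ZC25}
Zhou, Y. and Chen, Y. (2025). Deflated HeteroPCA: overcoming the curse of
ill-conditioning in heteroskedastic PCA. \emph{Ann. Statist.} \textbf{53},
91--116.

\end{thebibliography}}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\begin{center}\bfseries Supplementary Material\end{center}

\section{Proofs and Referenced Results}\label{sec:proofs}

Both theorems follow from a deterministic bound (Lemma~\ref{lem:iteration})
and a sampling bound (Lemma~\ref{lem:sampling}). These are proved in
Section~\ref{sec:mainproof}, independently of the theorems.

\subsection{Proof of Theorem \ref{thm:fixed}}

\begin{proof}
Since $\bm L\succeq\bm M\succeq0$ and $\rank(\bm M)=r$, the fixed number $g$
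is positive. Lemma~\ref{lem:sampling} gives $\tau=O_p(n^{-1/2})$. Hence
Lemma~\ref{lem:iteration} applies with probability tending to one, and with
\eqref{projector} it gives both bounds. The estimated-rank and true-rank
outputs agree on the event $\{\hat r=r\}$, which proves the last assertion.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}

\begin{proof}
By Condition~\ref{c:strength} and Weyl's inequality, all $r$ singular values
of $\bm B_k=\bm\Sigma_x(k)\bm A^\top+\bm\Sigma_{x\epsilon}(k)$ are of exact
order $p^{1-\delta}$ for $1\le k\le k_0$. Thus
$\|\bm\Sigma_y(k)\|=O(p^{1-\delta})$ for these $k$, and \eqref{signal} gives
\[
g\ge\sigma_r\{\bm\Sigma_x(0)\}+\sigma_r(\bm B_1)^2\ge c_1q_p
\]
for some $c_1>0$ and all large $p$. We also have $1\le p^{1-\delta}$ and
$pn^{-1/2}=O(p^{1-\delta})$, so Lemma~\ref{lem:sampling} yields
$\tau=O_p(p^{2-\delta}n^{-1/2})$. Hence $\tau/g=O_p(\rho_{n,p})=o_p(1)$.
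Because $\eta\le\sqrt{2r}$, Lemma~\ref{lem:iteration} applies with probability
tending to one and gives
\[
d(\widehat{\bm A}_{GH})\le6\tau/g+2^{-T}/\eta=O_p(\rho_{n,p}).
\]
The projector bound follows from \eqref{projector}.
\end{proof}

\begin{lemma}\label{lem:iteration}
Let $\bm L=\bm P\bm L\bm P$ and $\widehat{\bm M}^*$ be any symmetric matrices
with $g=\sigma_r(\bm L)>0$, and let $\mathcal G$ be nonempty, symmetric and
$b$-sparse. Put $\beta=b\mu\|\bm L\|$ and
$\tau=\|\Gamma(\widehat{\bm M}^*-\bm L)\|$. If $\eta\beta\le g/100$ and
$\eta\tau\le g/200$, then the iteration in Definition~\ref{def} satisfies
\[
d(\bm U_T)\le6\tau/g+2^{-T}/\eta\qquad\text{for every }T\ge0.
\]
\end{lemma}

\begin{proof}
\emph{The mask.} For any matrix $\bm K$ and unit vector $\bm v$, the
Cauchy--Schwarz inequality in each row gives
\[
\|G(\bm K)\bm v\|^2\le b\sum_{(a,j)\in\mathcal G}K_{aj}^2v_j^2
\le b\max_j\|G(\bm K)e_j\|^2 .
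\]
Every column of $\bm K\bm P$ has norm at most $\sqrt\mu\,\|\bm K\|$. Every
column of $G(\bm L)$ has at most $b$ nonzero entries, each of size
$|(\bm Pe_a)^\top\bm L(\bm Pe_j)|\le\mu\|\bm L\|$. Applying the last display
to $\bm K\bm P$ and to $\bm L$, and transposing to treat $\bm P\bm K$, we
obtain
\begin{equation}\label{mask}
\max\{\|G(\bm K\bm P)\|,\|G(\bm P\bm K)\|\}\le\sqrt{b\mu}\,\|\bm K\|
\le\tfrac1{10}\|\bm K\|,\qquad \|G(\bm L)\|\le\beta .
\end{equation}
Here we used $b\mu\le\beta/g\le1/100$, which holds because $\eta\ge1$.

\emph{The contraction.} We claim that, for any $\bm X$ of rank at most $r$ and
$\bm H=\bm X-\bm L$,
\begin{equation}\label{contraction}
\eta\|\bm H\|\le g/25\quad\Longrightarrow\quad
\|G(\bm H)\|\le\tfrac14\|\bm H\|.
\end{equation}
Since $\bm P^\perp\bm L=\bm L\bm P^\perp=0$ and $\bm X=\bm X\bm X^+\bm X$,
\[
\bm P^\perp\bm H\bm P^\perp=\bm P^\perp\bm X\bm X^+\bm X\bm P^\perp
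=\bm P^\perp\bm H\bm X^+\bm H\bm P^\perp ,
\]
which proves \eqref{identity}. Weyl's inequality gives
$\sigma_r(\bm X)\ge g-\|\bm H\|\ge24g/25$, so
$\|\bm X^+\|=1/\sigma_r(\bm X)\le25/(24g)$. Apply \eqref{mask} to the first
two terms of \eqref{identity}, and the definition of $\eta$ to the third,
whose rank is at most $r$. This proves the claim:
\[
\|G(\bm H)\|\le\tfrac15\|\bm H\|+\eta\|\bm X^+\|\,\|\bm H\|^2
\le\big(\tfrac15+\tfrac1{24}\big)\|\bm H\|\le\tfrac14\|\bm H\|.
\]

\emph{The iteration.} Put $\bm H_i=\bm X_i-\bm L$. By Weyl's inequality,
$\|\bm X_i-\bm N_i\|=\sigma_{r+1}(\bm N_i)\le\|\bm N_i-\bm L\|$. As
$\bm N_i-\bm L=\Gamma(\widehat{\bm M}^*-\bm L)+G(\bm H_{i-1})$, it follows
that
\begin{equation}\label{recursion}
\|\bm H_i\|\le2\|\bm N_i-\bm L\|\le2\tau+2\|G(\bm H_{i-1})\|.
\end{equation}
We deduce by induction that
\begin{equation}\label{decay}
\|\bm H_i\|\le4\tau+2^{1-i}\beta\qquad(i\ge0).
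\end{equation}
For $i=0$, use \eqref{recursion} with $\bm H_{-1}=-\bm L$ and \eqref{mask}. If
\eqref{decay} holds for $i$, then $\eta\|\bm H_i\|\le g/50+g/50=g/25$. Hence
\eqref{contraction} and \eqref{recursion} give
$\|\bm H_{i+1}\|\le2\tau+\frac12\|\bm H_i\|\le4\tau+2^{-i}\beta$.

\emph{The loading space.} Let $\bm Q=\bm I-\bm U_T\bm U_T^\top$. From
$\bm Q\bm X_T=0$ and $\bm A=\bm L\bm L^+\bm A$ we get
$\bm Q\bm A=-\bm Q\bm H_T\bm L^+\bm A$, so $\|\bm Q\bm A\|\le\|\bm H_T\|/g$.
For the usual Procrustes alignment, take a polar decomposition
$\bm U_T^\top\bm A=\bm R\bm S$, with $\bm R$ orthogonal and
$0\preceq\bm S\preceq\bm I$. Then
\[
(\bm U_T\bm R-\bm A)^\top(\bm U_T\bm R-\bm A)=2(\bm I-\bm S)
\preceq2(\bm I-\bm S^2)=2(\bm Q\bm A)^\top(\bm Q\bm A).
\]
Therefore $d(\bm U_T)\le\sqrt2\,\|\bm H_T\|/g$. The lemma now follows from
\eqref{decay} and $\beta/g\le1/(100\eta)$.
\end{proof}

\begin{lemma}\label{lem:sampling}
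Under Conditions~\ref{c:mask} and~\ref{c:mix}, with $k_0$ fixed and $p$ fixed
or diverging,
\[
\tau=O_p\Big\{pn^{-1/2}\Big(1+\max_{1\le k\le k_0}\|\bm\Sigma_y(k)\|
+pn^{-1/2}\Big)\Big\}.
\]
\end{lemma}

\begin{proof}
If $\xi$ and $\xi'$ are square integrable and measurable with respect to the
two $\sigma$-fields in \eqref{psi}, then
$|\Cov(\xi,\xi')|\le\psi_p(h)E|\xi|\,E|\xi'|$. For simple variables this
follows by summing \eqref{psi} over their level sets, and the general case
follows by $L^2$ approximation.

Fix $0\le k\le k_0$, and let $w_t$ be either $z_{t,a}$ or $z_{t+k,a}z_{t,j}$.
Then $Ew_t^2\le C$, so $|\Cov(w_0,w_h)|$ is at most $C$ for every $h$ and at
most $C\psi_p(h-k_0)$ for $h>k_0$. An average of $m$ consecutive $w_t$
therefore has variance at most $C(2k_0+1+2C)/m$.

Let $\bar{\bm z}$, $\bar{\bm z}_-$ and $\bar{\bm z}_+$ be the averages of
$\bm z_t$ over all $n$ times, the first $n-k$ times and the last $n-k$ times.
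The error $\bm E_k=\widehat{\bm\Sigma}_y(k)-\bm\Sigma_y(k)$ equals
\[
\frac1{n-k}\sum_{t=1}^{n-k}\{\bm z_{t+k}\bm z_t^\top-\bm\Sigma_y(k)\}
-\bar{\bm z}_+\bar{\bm z}^\top-\bar{\bm z}\bar{\bm z}_-^\top
+\bar{\bm z}\bar{\bm z}^\top .
\]
Sum the entrywise variances and apply Markov's inequality. The first term has
Frobenius norm $O_p(pn^{-1/2})$, and each of the three averages has norm
$O_p\{(p/n)^{1/2}\}$. Thus $\|\bm E_k\|_F=O_p(pn^{-1/2})$. Finally,
$\Gamma(\bm\Sigma_\epsilon)=0$ gives $\Gamma(\bm L)=\Gamma(\bm M^*)$, so
\[
\tau\le\|\widehat{\bm M}^*-\bm M^*\|_F
\le\|\bm E_0\|_F+\sum_{k=1}^{k_0}\|\bm E_k\|_F
\big(2\|\bm\Sigma_y(k)\|+\|\bm E_k\|_F\big),
\]
which has the stated order.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
For the diagonal mask, $b=1$, and $\eta=1$ because $|H_{jj}|\le\|\bm H\|$.
Conditions~\ref{c:mask} and~\ref{c:inc} then hold, and Theorem~\ref{thm:main}
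applies.
\end{proof}

\subsection{Referenced Theorems and Lemmas}

Apart from elementary linear algebra and Markov's inequality, the proofs use
one outside result.

\medskip
\noindent\textbf{Weyl's inequality} \citep[Theorem~3.3.16]{HJ91}.
\emph{For matrices $\bm K$ and $\bm K'$ of the same size and every $j$,
$|\sigma_j(\bm K)-\sigma_j(\bm K')|\le\|\bm K-\bm K'\|$.}

\end{document}
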